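# Variational Gaussian Dropout Can Keep $n^{2-2^{1-L}}$ Weights, and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Gaussian dropout is used to prune neural networks [11], but its posterior is improper, so the sparsity has no standard Bayesian explanation [5]. We determine how much sparsity the objective itself guarantees. For ReLU networks of depth $L$ fitted to $n$ observations with a Gaussian likelihood, we construct local optima at which $n^{2-2^{1-L}}$ weights survive pruning. We then prove that no stationary point retains more. Both statements hold up to logarithmic factors, for networks whose size, inputs and parameters are polynomially bounded. The bound of $n$ weights familiar from linear models thus becomes $n^{3/2}$ with one hidden layer and $n^{7/4}$ with two, and the exponent tends to two with depth. Neither exact gradients nor a change of parametrisation removes the constructed optima.

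## 1 Introduction

Variational dropout [9] gives the weights of a network independent distributions $q(w)=\mathcal N(\mu_w,\sigma_w^2)$. It minimises the expected negative log likelihood plus a pseudo KL divergence from the log-uniform measure $dw/|w|$. Weights with large $\alpha_w=\sigma_w^2/\mu_w^2$ are then deleted [11]. Hron, Matthews and Ghahramani [5, 6] showed that the posterior being approximated generally does not exist, and proposed to seek the source of sparsity in the objective. They computed the gradient of the penalty, proved that it favours large $\alpha_w$, and observed that the additive parametrisation of [11] introduces new minima. We ask how strong a sparsity guarantee such an analysis can give.

The closest earlier results concern quadratic data terms. Local minima of sparse Bayesian linear regression are attained with at most $n$ non-zero weights [13]. Dai, Zhu and Wipf [3, Proposition 3] bound the number of surviving neurons under a related penalty by one plus the rank of a quadratic surrogate of the network loss. LeJeune, Javadi and Baraniuk [10] identify the effective penalty of variational dropout in linear regression. We know of no earlier width-free count for local optima of the exact objective in a nonlinear network, even up to logarithms.

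Section 2 fixes the setting and notes that global optima retain $O(n)$ weights. Section 3 gives local optima that retain polynomially more. Section 4 proves a matching bound at every depth.

## 2 The objective and its global optima

A *network* is a finite directed acyclic graph whose vertices are inputs and units, with a separate weight on each edge. Unit $u$ has pre-activation $z_u=\sum_{v\to u}w_{uv}h_v$, where $h_v=x_v$ for an input and $h_v=(z_v)_+$ for a hidden unit. The prediction $f(x)$ is the pre-activation of a distinguished output unit. The *depth* is the number of edges on a longest path, so linear models have depth one. Skip connections are allowed, and a constant input can supply biases.

Write $m_w=\mu_w/\sigma_w$. For observations $(x_s,y_s)_{s\le n}$ with $|y_s|\le1$ and unit noise variance, the objective is, up to a constant,

$$F(q)=\frac12\sum_{s=1}^n\mathbb E_q\,(f(x_s)-y_s)^2+\sum_w\kappa(m_w).$$

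By [5, Remark 1], the pseudo KL is determined by $\kappa(0)=0$ and $\kappa'(m)=\sqrt2\,D_+(m/\sqrt2)$, where $D_+$ is the Dawson integral. We measure the size of a solution by

$$S(q)=\sum_w\frac1{1+\alpha_w}=\sum_w\frac{m_w^2}{1+m_w^2}.$$

At most $(1+a)S(q)$ weights have $\alpha_w\le a$. The threshold used in [11] is $a=e^3$.

**Remark 1.** *The penalty satisfies*

$$m\kappa'(m)\ge\frac{m^2}{1+m^2},\qquad \kappa(m)=\log|m|+\mathrm{const}+O(m^{-2})\quad(|m|\to\infty).\tag{1}$$

*Every global minimiser of $F$ has $S(q)\le n$.*

Proofs are deferred to the appendix. The last claim follows by comparison with the empty network, a device used for proper priors in [2]. It gives no information about a local optimum reached from a dense initialisation, where $F$ may be much larger than $n$.

## 3 Dense local optima

**Proposition 1.** *Fix $L\ge1$ and $\Delta,\varepsilon>0$. There is a constant $C$ such that, for every $n\ge C$, there exist*

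- *a network of depth $L$ with at least $n^{2-2^{1-L}}(\log n)^{-C}$ weights,*
- *$n$ observations with input coordinates in $[-1,1]$ and labels in $\{0,1\}$, and*
- *a local minimiser $q^*$ of $F$,*

*with the following property. Along any continuous path from $q^*$ on which $F<F(q^*)+\Delta$, every weight has $\alpha_w\le\varepsilon$.*

*The number of weights, and all $|\mu_w|$ and $\sigma_w$ at $q^*$, are at most $n^C$. For $L=2$, the network is $a_0x_0+\sum_ja_j(w_j^\top x)_+$, a fully connected hidden layer with one skip weight.*

Thus nothing is pruned, and pruning even one weight requires crossing a barrier of prescribed height. The statement concerns distributions, so it applies to both the additive and the multiplicative parametrisation.

The construction is recursive. Take a dense local optimum on $N$ observations and feed about $N^2$ copies of its network into a new output, using weights of order $1/N$. The noise of the copies adds up to a bounded variance. Their means add coherently, so bounded residuals on about $N^2$ new observations can exert on every copy the force that its original likelihood did. One skip weight cancels the large total mean. Each added layer therefore squares the sample size and multiplies the number of weights by $N^2$.

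## 4 Sparsity of stationary points

**Proposition 2.** *For every $L$ there is a constant $C$ with the following property. Consider a network of depth at most $L$. Let $\Lambda\ge3$ bound the number of weights, the absolute input coordinates, and all $|\mu_w|$ and $\sigma_w$. If*

$$\sum_w\Big(\big|\mu_w\,\partial_{\mu_w}F\big|+\big|\sigma_w\,\partial_{\sigma_w}F\big|\Big)\le n,\tag{2}$$

*and in particular if $q$ is stationary, then*

$$S(q)\le n^{2-2^{1-L}}(\log\Lambda)^C.$$

No lower bound on the variances is assumed. Weights that have collapsed to $\mu_w=\sigma_w=0$ can be removed from the graph before applying the result. The examples of Proposition 1 have $\Lambda\le n^C$, so the exponent is optimal in both propositions.

The idea is that every surviving weight exerts a pressure of order one towards larger variance, which the likelihood must resist. If the weights downstream of a layer contribute $k$ to $S(q)$, we show that one observation can resist a total pressure of only about $\sqrt{1+k}$. Iterating $k\mapsto n\sqrt k$ from $k=n$ gives the exponent.

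The difficulty is that weights with zero mean cost nothing but still transmit information through their variances [12], and there may be very many of them. We isolate a small set of units through which this transmission is concentrated, and show that the rest averages out.

Both proofs use $\kappa$ only through (1). They therefore also cover the empirical Bayes penalty $\frac12\log(1+m^2)$, proposed in [8] as a repair of variational dropout.

## 5 Conclusion

The variational dropout objective guarantees sparsity without a Bayesian interpretation, and the guarantee depends only logarithmically on width. Its exact exponent in the sample size is $2-2^{1-L}$.

This is a worst-case result. The data are constructed, and for $L\ge3$ the hidden units in the examples form a tree with skip connections from the inputs. We do not claim that random initialisation finds these optima. A polynomially stronger guarantee would need further assumptions on the data, the architecture or the optimisation trajectory.

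## A Proofs

*Conventions and cited inequalities.* Positive constants $c,C$ may change from line to line. They depend only on $L$ and, in Proposition 1, on $\Delta$ and $\varepsilon$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

For martingale differences $d_i$ and $p\ge2$, [4] gives

$$\Big\|\sum_id_i\Big\|_p\le Cp\,\Big(\Big\|\Big(\sum_i\mathbb E[d_i^2\mid\text{past}]\Big)^{1/2}\Big\|_p+\big\|\max_i|d_i|\big\|_p\Big).\tag{3}$$

Next, let each $E_r$ be the intersection of a subset of a finite family of independent events. Write $r\sim r'$ if the subsets overlap, including when $r=r'$. For $X=\sum_r\beta_r\mathbf 1_{E_r}$ with $\beta_r\ge0$, Janson's inequality [7] gives

$$\mathbb P\big(X<\tfrac12\mathbb EX\big)\le\exp\Big(-\frac{(\mathbb EX)^2}{8\sum_{r\sim r'}\beta_r\beta_{r'}\mathbb P(E_r\cap E_{r'})}\Big).\tag{4}$$

The weighted form follows from the unweighted one by repeating events and approximating the coefficients by rationals.

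### Proof of Remark 1

The identity $D_+'(x)=1-2xD_+(x)$ gives $\kappa''+m\kappa'=1$. The function $r(m)=m/(1+m^2)$ satisfies
$$r'+mr=\frac{1+m^4}{(1+m^2)^2}\le1.$$
Hence $e^{m^2/2}(\kappa'-r)$ is non-decreasing and vanishes at zero, which proves the inequality in (1). The expansion follows by integrating $D_+(x)=1/(2x)+O(x^{-3})$.

Integration also gives $\kappa(m)\ge\frac12\log(1+m^2)\ge\frac12m^2/(1+m^2)$, so $S\le2F$. Taking $\mu=0$ and $\sigma\to0$ shows that $\inf F\le n/2$. $\square$

### Proof of Proposition 1

Multiplying the incoming weights of a hidden unit by a positive number, and dividing its outgoing weights by that number, changes neither $F$ nor any $\alpha_w$. We identify parameters related by these rescalings.

Call a compact set $U$ a *well of height $D$* for a continuous function $F$ if $F\ge\min_UF+D$ on $\partial U$. A minimiser over $U$ is then a local minimiser. A path from it cannot leave $U$ without raising $F$ by $D$. We use three immediate facts:

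- Adding a function of oscillation at most $t$ lowers the height by at most $t$.
- Adding a non-negative function that vanishes at a minimiser preserves the height.
- The set $U\cap\{F\le\min_UF+D\}$ is also a well of height $D$.

Let $p=\lceil\log n\rceil$ and let $d\le n$ be a positive integer. For $l=1,\dots,L$, we construct a network of depth $l$ without biases, and $N$ observations with labels in $\{0,1\}$, such that:

1. There are at least $d^{2^l-1}$ weights, and $d^{2^{l-1}}\le N\le d^{2^{l-1}}(\log n)^C$.
2. $F$ has a well $U$ of height $D=\Delta+L-l$.
3. On $U$, all $\alpha_w\le\varepsilon$ and all $\|f(x_i)-y_i\|_p\le B$, where $1\le B\le(\log n)^C$.
4. The number of weights, the inputs, and the chosen representatives of the parameters in $U$ are bounded by $n^C$.

**The linear case.** Take $d$ inputs, and observe each coordinate vector $Q$ times with label one. Put $\mu=1+e/\sqrt Q$ and $\sigma=g/\sqrt Q$. By (1), each weight contributes
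$$\tfrac12e^2+\tfrac12g^2-\log g+\mathrm{const}+o(1)$$
as $Q\to\infty$, uniformly on compact subsets of $\mathbb R\times(0,\infty)$. The limit has rectangular wells of any height. For a large constant $Q$, the product of $d$ such rectangles has all four properties.

For the induction step, suppose that $f$ has these properties. Write $\phi\in U$ for its variational parameters and $K(\phi)$ for its total penalty.

**Step 1: expressing the loss through rectifiers.** Since $p\ge\log n$, there is an integer $T\in[B,CB]$ with $NB^2(B/T)^{p-2}\le1/4$. Let $\psi$ interpolate $z^2/2$ linearly at the multiples of $1/N$ in $[-T,T]$, and equal $T^2/2$ outside this interval. Then
$$|\psi(z)-z^2/2|\le\frac1{8N^2}+\frac{z^2}2\mathbf 1_{|z|>T}.$$
By property 3, replacing the squared loss by $\psi$ changes $F$ by at most $1/4$ on $U$.

Up to a constant, $\psi$ is a combination of $2TN+1$ shifted rectifiers, whose absolute coefficients sum to at most $4T$. Split each coefficient into pieces of absolute value at most $1/(NT)$. Over all $N$ observations, this gives at most $7N^2T^2$ terms. Repeat a term with coefficient zero until there are $R=9N^2T^2$ terms. We obtain

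$$\tilde F(\phi)=\sum_{s=1}^R\gamma_s\,\mathbb EX_s+K(\phi),\qquad X_s=(f(x_s)+t_s)_+,\qquad|\gamma_s|\le\frac3{\sqrt R},$$

where each $x_s$ is an old input and $|t_s|\le T+1$. The difference $\tilde F-F$ has oscillation at most $1/2$ on $U$.

The rectifier is 1-Lipschitz, so $\operatorname{Var}X_s\le B^2$ and $\|X_s-\mathbb EX_s\|_p\le2B$. Define

$$\eta=\frac1{4B\sqrt R},\qquad\lambda_s=\frac{\gamma_s}\eta,\qquad V(\phi)=\frac{\eta^2}2\sum_s\operatorname{Var}X_s.$$

Then $|\lambda_s|\le12B$ and $0\le V\le1/32$.

**Step 2: the new network and data.** Take copies $f_1,\dots,f_R$ of $f$ with separate weights. Add inputs $t\in\mathbb R^3$ and $x_0\in\mathbb R$, and set

$$f'(x,t,x_0)=a_0x_0+\sum_{j=1}^Ra_j\big(f_j(x)+v_j^\top t\big)_+.$$

This network has depth $l+1$. Consider the three polynomials in $r$

$$1-2(r-j)^2,\qquad1-3(r-j)^2,\qquad1+(r-j)-3(r-j)^2.$$

They are linearly independent, equal one at $r=j$, and are at most $-1$ at every other integer. Let $t_{j1},t_{j2},t_{j3}$ be their coefficient vectors in the basis $(1,r,r^2)$. Let $\Pi_j$ be the matrix with these rows, and let $\rho_{jk}\ge1$ be the norm of its $k$th column. Since $\Pi_j$ is an invertible integer matrix, both it and its inverse have entries bounded by $n^C$.

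The new observations depend on numbers $M$, $Y_s$ and $A$, which we choose in that order.

| Type | Input $(x,t,x_0)$ | Label | Multiplicity |
|---|---|---|---|
| I | $(x_s,\ (t_s,0,0),\ -Y_s)$ | $0$ | one for each $s\le R$ |
| II | $(0,\ At_{jk}/\eta,\ -A)$ | $0$ | one for each $j\le R$, $k\le3$ |
| III | $(0,\ 0,\ 1)$ | $1$ | $M$ |

Write $\mathbb Ea_0=\theta>0$. Where the means of the $a_j$ are positive, we use the rescaling of unit $j$ to impose $\mathbb Ea_j=\eta\theta$. Let $\phi_j$ denote the parameters of $f_j$. The remaining coordinates are $e_j\in\mathbb R^3$ and $g_0,g_j,g_{jk}>0$, defined by

$$\mathbb Ev_j=(1,j,j^2)^\top+\frac{\Pi_j^{-1}e_j}{A\theta},$$

$$\operatorname{sd}(a_0)=\frac{g_0}{A\sqrt{3R}},\qquad\operatorname{sd}(a_j)=\frac{\eta g_j}{A\sqrt3},\qquad\operatorname{sd}(v_{jk})=\frac{g_{jk}}{A\theta\rho_{jk}}.$$

Let $\Gamma(e,g)$ be the sum of $e^2/2$ over all $e$-coordinates and of $g^2/2-\log g$ over all $g$-coordinates. Fix a box $U_0$, with sides $[-C,C]$ and $[1/C,C]$, that is a well of height $D$ for $\Gamma$. We work on
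$$U'=U^R\times[1/2,2]\times U_0.$$

**Step 3: the objective for large $A$.** Suppose that $M$ and all $|Y_s|$ are at most $n^C$. Once $A$ exceeds a sufficiently large power of $n$, the following approximations hold uniformly on $U'$, with error at most $n^C/A$ in $L^p$.

On type I inputs, the output is $\theta(\eta\sum_jX_{sj}-Y_s)$, where $X_{sj}=(f_j(x_s)+t_s)_+$. On type III inputs it is $\theta$.

On the type II input indexed by $(j,k)$, every copy of $f$ outputs zero. The pre-activation of new unit $j$ is Gaussian with mean at least $A/(2\eta)$. Those of the other new units have means at most $-A/(2\eta)$. All have standard deviation at most $n^C$. By Gaussian tail bounds, we may treat unit $j$ as linear and the others as zero. The two terms of size $A\theta$ then cancel, leaving

$$e_{jk}+\sum_{i=1}^3\frac{(\Pi_j)_{ki}\,g_{ji}}{\rho_{ji}}Z_{ji}+\frac{g_j}{\sqrt3}Z_j-\frac{g_0}{\sqrt{3R}}Z_0,\tag{5}$$

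where the $Z$'s are independent standard Gaussians. Summed over $(j,k)$, the second moments of (5) equal $|e|^2+|g|^2$.

By (1), each of the $4R+1$ new weights has penalty $\log\theta-\log g+\mathrm{const}$, with error at most $n^C/A$. Put $r_s=\eta\sum_j\mathbb EX_{sj}-Y_s$. Up to a constant and a uniform error $n^C/A$, the new objective $F'$ therefore equals

$$F_\infty=\frac{\theta^2}2\sum_sr_s^2+\sum_j\big[\theta^2V(\phi_j)+K(\phi_j)\big]+\frac M2(\theta-1)^2+(4R+1)\log\theta+\Gamma.$$

**Step 4: choosing the data.** Use the identity

$$\frac{\theta^2r_s^2}2=\lambda_sr_s-\frac{\lambda_s^2}{2\theta^2}+\frac12\Big(\theta r_s-\frac{\lambda_s}\theta\Big)^2.$$

Since $\lambda_s\eta=\gamma_s$, it gives

$$F_\infty=\underline F+\frac12\sum_s\Big(\theta r_s-\frac{\lambda_s}\theta\Big)^2-\sum_s\lambda_sY_s,\tag{6}$$

where

$$\underline F=\sum_j\big[\tilde F(\phi_j)+\theta^2V(\phi_j)\big]+\frac M2(\theta-1)^2+(4R+1)\log\theta-\frac{\sum_s\lambda_s^2}{2\theta^2}+\Gamma.$$

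The function $\underline F$ does not depend on the $Y_s$. Take $M=\lceil CRB^2\rceil$ with $C$ large. Then $U'$ is a well of height $D-5/8$ for $\underline F$, because each boundary point falls under one of three cases:

- If $\phi_j\in\partial U$, replacing it by a minimiser of $F$ lowers $\underline F$ by at least $D-\frac12-\frac18$.
- If $\theta\in\{1/2,2\}$, replacing it by one lowers $\underline F$ by at least $M/8-O(RB^2)\ge D$.
- If $(e,g)\in\partial U_0$, minimising $\Gamma$ lowers $\underline F$ by at least $D$.

Pick a minimiser of $\underline F$ on $U'$, and choose the $Y_s$ so that every square in (6) vanishes there. These values are bounded by $n^C$ and do not depend on $A$. Now $U'$ is a well of height $D-5/8$ for $F_\infty$.

Choose $A=n^C$ large enough that the errors in Step 3 are at most $1/8$ and the new weights have $\alpha_w\le\varepsilon$. Then $U'$ is a well of height $D-1$ for $F'$.

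**Step 5: closing the induction.** Shrink $U'$ to the part where $F'\le\min_{U'}F'+D-1$. There $F_\infty\le\min_{U'}F_\infty+D$, so (6) implies
$$|\theta r_s|\le24B+\sqrt{2D}.$$
The copies are independent, so (3) gives
$$\Big\|\theta\eta\sum_j(X_{sj}-\mathbb EX_{sj})\Big\|_p\le Cp\,\eta\sqrt R\,B\le Cp.$$
These bounds control the type I residuals. Type II residuals are controlled by (5), and type III residuals by $|\theta-1|\le1$. Property 3 therefore holds with $C(B+p)$ in place of $B$.

The new sample size $4R+M$ lies between $N^2$ and $CN^2B^4$. The number of weights has been multiplied by at least $R\ge d^{2^l}$. This proves property 1, and property 4 holds by construction.

Finally, take $d=\lfloor(n/(\log n)^C)^{2^{1-L}}\rfloor$, so that $N\le n$ at depth $L$. Pad the sample with zero inputs labelled zero. Divide all inputs by a power of $n$ to place them in $[-1,1]$, and multiply the weights leaving the inputs by the same factor. Neither operation changes $F$. There are at least $d^{2^L-1}\ge n^{2-2^{1-L}}(\log n)^{-C}$ weights. For $L=2$ the copies $f_j$ are linear, which gives the stated architecture. $\square$

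### Proof of Proposition 2

We may assume that $\Lambda$ is large, and we put $b=\log\Lambda$. Call an event *overwhelming* if its complement has probability at most $\Lambda^Ce^{-cb^2}$. Weights with no path to the output enter $F$ only through $\kappa$. By (1) and (2) they contribute at most $n$ to $S$, and we discard them.

The *level* of a unit is the length of its longest path to the output. Levels lie in $\{0,\dots,L-1\}$ and strictly decrease along edges. Let $k_l$ be the contribution to $S$ of the weights entering level $l$.

For a fixed input, reveal the incoming weights of the units in order of decreasing level. As in the local reparametrisation of [9],

$$z_u=\nu_u+\tau_uG_u,\qquad\nu_u=\sum_{v\to u}\mu_{uv}h_v,\qquad\tau_u^2=\sum_{v\to u}\sigma_{uv}^2h_v^2,$$

where $G_u$ is standard Gaussian and independent of the past. When $\tau_u=0$, we let $G_u$ be an auxiliary independent Gaussian.

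**Step 1: reduction to one observation.** Put $P_s=\frac12(f(x_s)-y_s)^2$. Scaling all means and standard deviations of the output weights scales $f$ and preserves the penalty. Hence (2) gives $\sum_s\mathbb Ef(x_s)(f(x_s)-y_s)\le n$. Since $\frac12(f-y)^2\le\frac12y^2+f(f-y)$,

$$\sum_s\mathbb EP_s\le3n/2.\tag{7}$$

Next, scale only the standard deviations of the weights entering level $l$. Differentiating the Gaussian densities and using (1) and (2) gives

$$k_l\le n+\sum_s\mathcal D_s,\qquad\mathcal D_s=\sum_{j\text{ at level }l}\mathbb E\big[P_s\,(G_j^2-1)\big].\tag{8}$$

For $l=0$, we have $\mathcal D_s=\mathbb E\tau_{\rm out}^2\le2\mathbb EP_s$, so $k_0\le4n$. For $l\ge1$, put $k=k_0+\dots+k_{l-1}$. We will prove

$$\mathcal D_s\le b^C\sqrt{1+k}\,\big(1+\mathbb EP_s\big).\tag{9}$$

Together with (7) and (8), this yields $k_l\le nb^C\sqrt{1+k}$. Induction then gives $k_l\le b^Cn^{2-2^{-l}}$, and summing over $l\le L-1$ proves the proposition.

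Fix $s$ and drop it from the notation. Condition on the weights entering levels above $l$. We may assume that their absolute values are at most $\Lambda^2$: by Cauchy–Schwarz, the complementary event contributes at most $\Lambda^Ce^{-c\Lambda^2}$ to $\mathcal D$. It suffices to prove (9) conditionally.

Call the units at level $l$ with $\tau_j>0$ *sources*. Their $\nu_j$ and $\tau_j$ are now deterministic, and the other units at this level contribute nothing to $\mathcal D$. Put $\pi_j=\mathbb P(z_j>0)$. Write $\partial_uP$ for the backpropagated derivative of $P$ with respect to $z_u$. The fourth moments of $P$ and $\partial_uP$ are at most $\Lambda^C$.

**Step 2: selecting exceptional units.** We build a set $J$ of sources and a set $I$ of units below level $l$. Initially:

- $J$ contains the sources with $\nu_j<-b\tau_j$, and those with an outgoing weight satisfying $|m_w|>1$.
- $I$ contains the output, the lower units with $\sum_{v\to u}m_{uv}^2>1$, and those with an outgoing weight satisfying $|m_w|>1$.

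Each condition on the $m_w$ accounts for at least $1/2$ of $k$, and the sources with $\nu_j<-b\tau_j$ have $\pi_j\le e^{-b^2/2}$. Thus $|I|+\sum_{j\in J}\pi_j\le C(1+k)$.

For $i\in I$, a *route* to $i$ is a directed path from a source $j\notin J$ to $i$ whose interior avoids $I$. Its coefficient is
$$\beta=\tau_j^2\prod_{w\text{ on the path}}\sigma_w^2.$$
Let $\omega_j$ be the sum of the coefficients of routes from $j$, and let $\Omega=\sum_j\pi_j\omega_j\le\Lambda^C$. Let $\Omega_u$ be the part of $\Omega$ coming from routes with $u$ in their interior.

We *process* $i$ by removing concentrated parts until the rest is well spread, in the spirit of [1]. Fix a large constant $C_1$. While $\Omega>\Lambda^{-C_1}$, add to $I$ a unit with $\Omega_u>\Omega/b^2$, or add to $J$ a source with $\omega_j>\Omega/b^2$, and recompute. Stop if neither exists.

Adding a unit multiplies $\Omega$ by at most $e^{-1/b^2}$. Adding source $j$ multiplies it by at most $e^{-\pi_j/b^2}$. Processing $i$ therefore increases $|I|+\sum_J\pi_j$ by at most $Cb^3$.

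Process the members of $I$ in order of increasing level, including those added along the way. Processing a unit only adds units at higher levels, so in the end

$$|I|+\sum_{j\in J}\pi_j\le b^C(1+k).\tag{10}$$

From now on, the routes to $i$ and their quantities $\omega_j,\Omega_u,\Omega$ are those at the moment its processing stopped. They include all routes permitted by the final sets $I,J$. For each $i$, either

$$\Omega\le\Lambda^{-C_1},\qquad\text{or}\qquad\omega_j\le\Omega/b^2\ \text{ and }\ \Omega_u\le\Omega/b^2\ \text{ for all }j,u.\tag{11}$$

**Step 3: propagating the perturbation to $I$.** For a source $j\notin J$, define $\dot z_j=\tau_jG_j$. For each lower unit, define $\dot z_u=\sum_{v\to u}w_{uv}\dot h_v$. Here $\dot h_v=\dot z_v\mathbf 1_{z_v>0}$ for sources and lower units outside $I\cup J$, and $\dot h_v=0$ at all other vertices. These variables also have fourth moments at most $\Lambda^C$.

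Gaussian integration by parts gives $\mathbb E[P(G_j^2-1)]=\mathbb E[\tau_jG_j\,\partial_jP]$. Grouping the paths in the chain rule by their first vertex in $I$ yields

$$\mathcal D=\sum_{j\in J}\mathbb E\big[P(G_j^2-1)\big]+\sum_{i\in I}\mathbb E\big[\dot z_i\,\partial_iP\big].\tag{12}$$

Given the past, $\dot z_u$ is Gaussian with mean $\dot\nu_u=\sum_v\mu_{uv}\dot h_v$ and variance $\dot\tau_u^2=\sum_v\sigma_{uv}^2\dot h_v^2$. Only edges with $|m_{uv}|\le1$ contribute, so Cauchy–Schwarz gives

$$\dot\nu_u^2\le\chi_u\dot\tau_u^2,\qquad\chi_u=\sum_{v\to u:\ |m_{uv}|\le1}m_{uv}^2,\qquad\sum_u\chi_u\le2k.\tag{13}$$

For $u\notin I$ we have $\chi_u\le1$. With overwhelming probability, therefore, $|\dot z_u|\le2b\dot\tau_u$ for all such $u$, and $|G_j|\le b$ for all sources. Expanding along routes, we obtain on this event

$$\dot\tau_i^2\le(2b)^{2L}\sum_j\omega_j\mathbf 1_{z_j>0}\qquad(i\in I).\tag{14}$$

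**Step 4: comparing the perturbation with the noise.** We claim that, for $\rho=Cb^{L+1}$ and every $i\in I$,

$$\mathbb E\big[\,|\dot z_i\,\partial_iP|\,\mathbf 1_{\dot\tau_i>\rho\tau_i}\big]\le\Lambda^{-1}.\tag{15}$$

In the first case of (11), equations (13) and (14) give
$$\mathbb E\dot z_i^2\le(1+\Lambda)(2b)^{2L}\Lambda^{-C_1}+\Lambda^Ce^{-cb^2}.$$
The bound on $\|\partial_iP\|_2$ does not depend on $C_1$. For large $C_1$, Cauchy–Schwarz proves (15).

In the second case, $\sum_j\omega_j\mathbf 1_{z_j>0}$ has mean $\Omega$ and independent summands bounded by $\Omega/b^2$. By the Chernoff bound it is at most $2\Omega$ with overwhelming probability. It remains to bound $\tau_i$ from below.

Call source $j$ *open* if $z_j\ge\tau_j/b$, and call an interior unit $u$ open if $G_u\ge2$. These events are independent.

- The source of a route has $\nu_j\ge-b\tau_j$. The Gaussian hazard rate at $x$ is at most $1+x_+$, so this source is open with probability between $e^{-2}\pi_j$ and $\pi_j$.
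- An interior unit lies outside the initial set $I$, so $|\nu_u|\le\tau_u$. If it is open, then $h_u\ge\tau_u$.

Let $X$ be the sum of the coefficients of the routes to $i$ whose source and interior units are all open. Expanding $\tau_i^2$ along routes shows that
$$\tau_i^2\ge X/b^2,\qquad\mathbb EX\ge c\,\Omega.$$
Two overlapping routes either share their source, or have distinct sources and share an interior unit. By (11), the sum in the denominator of (4) is thus at most

$$\sum_j\pi_j\omega_j^2+\sum_u\Omega_u^2\le\frac{(1+L)\,\Omega^2}{b^2},$$

where we used $\sum_u\Omega_u\le L\Omega$. Hence $\tau_i^2\ge c\,\Omega/b^2$ with overwhelming probability. By (14), the event $\dot\tau_i\le\rho\tau_i$ is then overwhelming, and Hölder's inequality proves (15).

**Step 5: a martingale bound.** For $i\in I$, on the event $\{\tau_i>0,\ \dot\tau_i\le\rho\tau_i\}$, define

$$A_i=\frac{\dot\nu_i}{\tau_i},\qquad B_i=\frac{\sum_{v\to i}\sigma_{iv}^2h_v\dot h_v}{\tau_i^2}.$$

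Set both to zero elsewhere, noting that $\tau_i=0$ forces $\dot z_i=0$. They are determined before the weights entering $i$ are revealed. By (13) and Cauchy–Schwarz,
$$\sum_iA_i^2\le2\rho^2k,\qquad|B_i|\le\rho.$$

On that event, the conditional mean of $\dot z_i$, given $z_i$ and the weights entering all other units, is $\tau_i(A_i+B_iG_i)$. The weights entering $i$ affect $\partial_iP$ only through $z_i$. Integration by parts in $G_i$ therefore gives

$$\mathbb E\big[\dot z_i\,\partial_iP\,\mathbf 1_{\dot\tau_i\le\rho\tau_i}\big]=\mathbb E\big[P\,\big(A_iG_i+B_i(G_i^2-1)\big)\big].\tag{16}$$

For $j\in J$, the loss depends on $G_j$ only through $h_j$. We may thus replace $G_j^2-1$ in (12) by $\zeta_j=\mathbb E[G_j^2-1\mid h_j]$. These variables are independent and centred, and

$$\mathbb E\zeta_j^2\le Cb^4\pi_j+\Lambda^{-1}.\tag{17}$$

For $\pi_j\ge1/2$, this follows from $\mathbb E\zeta_j^2\le2$. Otherwise, put $H=(G_j^2-1)\mathbf 1_{z_j>0}$. Then
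$$\mathbb E\zeta_j^2=\mathbb EH^2+\frac{(\mathbb EH)^2}{1-\pi_j}\le2\mathbb EH^2,$$
and splitting at $|G_j|=b$ proves (17).

Combining (12), (15) and (16) gives $\mathcal D\le1+\mathbb E[P\xi]$, where

$$\xi=\sum_{j\in J}\zeta_j+\sum_{i\in I}\big(A_iG_i+B_i(G_i^2-1)\big)$$

is a sum of at most $\Lambda$ martingale differences. By (10) and (17), their conditional variances sum to at most $b^C(1+k)$. Each has $L^b$ norm at most $Cb\rho\sqrt{1+k}$, and taking their maximum costs a factor of at most $\Lambda^{1/b}=e$. Inequality (3) gives $\|\xi\|_b\le b^C\sqrt{1+k}$.

Finally, Hölder's inequality, interpolation and $\|P\|_2\le\Lambda^C$ yield

$$\mathbb E[P\xi]\le\|P\|_1^{1-2/b}\,\|P\|_2^{2/b}\,\|\xi\|_b\le b^C\sqrt{1+k}\,(1+\mathbb EP).$$

Averaging over the conditioning proves (9). $\square$
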